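# The Price of Missing Information in Multicast Inference: A Reverse Data-Processing Inequality for Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Monitors at the edge of a network see less than monitors at every node. We determine when the shortfall is a constant factor, independent of the size of the network. The setting is a known multicast tree with bounded branching, whose links act on a finite probe state through uniformly positive and uniformly invertible transition matrices. Let $\sigma$ measure how well the state of the worst node can be reconstructed from the receivers below it. We compare this network with an arbitrary network on the same tree and state space. We prove that the Bhattacharyya distance between their edge measurements is at least a constant times $\sigma^6$ times the squared Euclidean distance between their link matrices, up to relabeling of hidden states. The constant does not depend on the size of the tree, and the exponent 6 cannot be lowered. The worst-case fraction of information retained at the edge, and the local speed of the EM algorithm, stay bounded away from zero exactly when any two states of any node remain uniformly distinguishable. In that regime, the unrestricted maximum-likelihood estimator reaches a given total squared error with a number of probes linear in the size of the network. We prove a companion inequality for packet losses. For loss rates bounded away from 0 and 1, it determines the EM speed up to constants on every tree with bounded branching. On uniform $k$-ary trees, the critical loss rate for this speed is $1-1/k$.**

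***Index Terms*—EM algorithm, latent tree models, missing information, multicast inference, reconstruction threshold, sample complexity, scalability.**

## I. Introduction

Multicast inference estimates the behavior of internal links from probes recorded at the edge of a network [2]. It saves the cost of instrumenting internal nodes, but the states of those nodes become missing data. In a large tree, some nodes are many hops from every monitor, and a change on one link can be partly masked by changes on many others. It is therefore not clear that edge monitoring remains effective as the network grows.

Ji and Elwalid [1] posed this as the problem of scalability. They expressed both the number of probes and the convergence rate of the expectation-maximization (EM) algorithm through the complete and observed information matrices. For packet losses, they derived a lower bound on the error by neglecting off-diagonal elements, under a spectral condition that they left unverified. They named the treatment of the full matrices, and of more general networks, as future work. The underlying question is how much of the information about a large network survives when all its internal nodes are hidden.

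How should the surviving information be measured? We compare edge monitors with monitors at every node. The *efficiency* of edge monitoring is the smallest ratio between the divergences that the two systems see when the network changes. The change may be large and may involve every link. For infinitesimal changes, the smallest ratio is the speed of the EM algorithm.

When is the efficiency bounded away from zero? We consider trees with bounded branching, and finite-state links whose matrices are uniformly positive and uniformly invertible. We show that the criterion is *reconstruction*: for a single probe, and with all parameters known, the receivers below a node must distinguish any two of its states with a fixed advantage over guessing. This follows from a global inequality between the observed divergence and the distance between parameters (Theorems 1 and 2). The inequality also shows that maximum likelihood is scalable in the sense of [1] throughout the reconstruction regime (Theorem 3). For packet losses with rates bounded away from 0 and 1, the same method shows that the diagonal expressions of [1] are correct up to constants (Theorem 4).

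How can the observed divergence be bounded from below? The divergence of the complete data is a sum over links, whereas the observed likelihood does not factor. We show that the observed divergence nevertheless splits exactly into nonnegative terms, one for each node. A sum of neighboring terms is itself a divergence between two *small* trees that carry the original link matrices. No decay of correlations is needed.

The closest work is in phylogenetics, where our model is called the general Markov model. Chang [4] proved its identifiability, and Mossel and Roch [5] learned it from polynomially many samples. The connection between reconstruction and the sample complexity of learning a *topology* was conjectured by Steel and developed in [9]–[11]. Roch and Sly [12] proved that the error in distinguishing two trees decays exponentially in a combinatorial distance between them. Their result allows different topologies, which ours does not. It requires symmetric links, discretized parameters, and the Kesten–Stigum condition, which is in general stronger than reconstruction. Clancy, Lyu, and Roch [13], [14] treated continuous parameters for binary symmetric links with sufficiently small flip probabilities. They proved strong concavity of the expected log-likelihood on a box around the truth. They also bounded the error of the maximizer in that box, given a number of samples at least quadratic in the size of the tree and exponential in its diameter. We prove quadratic growth rather than concavity, but we do so on the whole parameter space, for general matrices, and up to the reconstruction threshold. Our error bound holds for every sample size. Upper bounds on the distance between leaf distributions, in terms of pairwise correlations, appear in [15].

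Our proofs use three classical tools. These are the optimality conditions for a closest pair in Hellinger distance [16], [17], their counterpart for the reverse information projection [18], [19], and the uniqueness of three-way decompositions [4], [20], [21]. The new step is to apply the optimality conditions at every node of the tree at once.

Section II gives the models. Section III defines efficiency and reconstruction. Section IV states the results, Section V discusses their use, and Section VI concludes. The proofs are in the appendices.

## II. Problem

The multicast tree is known. Its source $0$ has a single child, node $1$. The set of internal nodes is $U$, with $d=|U|\ge1$, and the set of receivers is $O$. Each internal node has between $2$ and $k$ children. Node $j$ has parent $f(j)$ and set of children $\mathrm{ch}(j)$. Link $j$ joins $f(j)$ to $j$, and there are $m\le kd+1$ links. A probe has state $X_j$ at node $j$. We write $Y_j$ for the states of the receivers in the subtree rooted at $j$. Different probes are independent.

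For a row vector $x$, let $|x|$ be its $\ell_1$ norm. For a matrix $K$ with rows $K(a)$, put

$$\|K\|=\max_a|K(a)|,\qquad s(K)=\min_{|x|=1}|xK|. \tag{1}$$

Then $\|KK'\|\le\|K\|\|K'\|$, $s(KK')\ge s(K)s(K')$, and $|s(K)-s(K')|\le\|K-K'\|$. Deleting or merging columns increases neither $\|K\|$ nor $s(K)$. The matrix $K\odot K'$ has rows $K(a)\otimes K'(a)$.

### A. Markov Links

A probe carries one of $q\ge2$ states, such as a mark that routers may rewrite. The source chooses $X_0$ uniformly and records it. Each link acts independently, through a stochastic matrix

$$M_j(a,b)=\Pr(X_j=b\mid X_{f(j)}=a).$$

A *network* is a collection $M=(M_j)$. It is *$\kappa$-regular* if every $M_j$ has all entries at least $\kappa$ and satisfies $s(M_j)\ge\kappa$. The matrices may differ from link to link and need no symmetry.

The observed law $P_M$ is that of $(X_0,Y_1)$. The complete law $P_M^{\rm com}$ is that of all the states. Relabeling the states of internal nodes does not change $P_M$, so we measure distance by

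$$\Delta(M,M')^2=\min_{(\Pi_j)}\sum_j\big\|M_j-\Pi_{f(j)}^{T}M'_j\Pi_j\big\|_F^2. \tag{2}$$

Here $\|\cdot\|_F$ is the Frobenius norm, and the $\Pi_j$ are permutation matrices, equal to $I$ at the source and the receivers.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$, $k$, and $\kappa$. We write $x\asymp y$ when $cy\le x\le Cy$.

### B. Lossy Links

In the model of [1], [2], $X_j\in\{0,1\}$ indicates reception, and $X_0=1$. Link $j$ passes a probe with probability $\alpha_j$, and a lost probe stays lost. We write $P_\alpha$ for the observed law and $A_j=\Pr(X_j=1)$. The link matrices have a zero entry, so this model is treated separately in Section IV-E.

## III. Missing Information and Scalability

### A. Divergences and Convergence Rate

For nonnegative vectors $p$ and $p'$, define the Bhattacharyya distance and the Kullback–Leibler divergence by

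$$B(p,p')=-\log\sum_y\sqrt{p(y)p'(y)},\qquad D(p\|p')=\sum_yp(y)\log\frac{p(y)}{p'(y)}. \tag{3}$$

For probability distributions, $D\ge2B\ge\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$.

Let $I_{\rm obs}$ and $I_{\rm com}$ be the Fisher information matrices of one probe under the observed and complete laws. Let $\lambda\in[0,1]$ be the smallest eigenvalue of the speed matrix $I_{\rm com}^{-1}I_{\rm obs}$. In the large-sample limit, the Jacobian of the EM map at the true parameters has spectral radius $1-\lambda$ [3]. We call $\lambda$ the *EM speed*.

### B. Definition of Efficiency

The *efficiency* of edge monitoring at a $\kappa$-regular network $M$ is

$$\eta=\inf_{M'}\frac{D(P_M\|P_{M'})}{\min_{M''}D(P^{\rm com}_M\|P^{\rm com}_{M''})}. \tag{4}$$

The infimum is over networks $M'$ with entries at least $\kappa/2$ and $\Delta(M,M')>0$. The minimum is over the relabelings $M''$ of $M'$. The data-processing inequality gives $\eta\le1$, so a lower bound on $\eta$ reverses that inequality.

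Following [1], we call an estimator *scalable* if $O(d/\delta)$ probes make its expected total squared error at most $\delta$.

### C. Reconstruction

For $j\ne0$, let $R_j(a,y)=\Pr(Y_j=y\mid X_j=a)$. At a receiver, $R_j=I$. Define

$$\sigma=\min_js(R_j),\qquad \tau=\min_j\min_{a\ne b}\tfrac12|R_j(a)-R_j(b)|. \tag{5}$$

Thus $\tau$ measures how well two states of a node can be distinguished from below, and $\sigma\le\tau$ does the same for mixtures of states.

Consider uniform $k$-ary trees of growing depth, with the same symmetric matrix on every link, and let $\theta$ be its second eigenvalue. Then $\inf\tau>0$ is the classical condition that reconstruction is solvable. For $q=2$, it is equivalent to the Kesten–Stigum condition $k\theta^2>1$ [6], [7]. For $q\ge5$, it also holds for some $\theta$ with $k\theta^2<1$ [8].

## IV. Analysis

### A. Decomposition of the Observed Divergence

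Let $M$ and $M'$ have positive entries, and let primes denote objects built from $M'$. For $j\neq 0$, the matrix $E_j=M_jR_j$ gives the law of $Y_j$ conditional on $X_{f(j)}$. Put

$$\Gamma_j=\min_{\mu,\mu'}B(\mu E_j,\mu'E'_j), \tag{6}$$

where $\mu$ and $\mu'$ range over distributions on the $q$ states. This is the part of the discrepancy in branch $j$ that no choice of inputs can remove. Put $\Gamma_0=B(P_M,P_{M'})$.

For $j\ne0$, fix minimizers $\mu_j,\mu'_j$ in (6), let $g_j=\sqrt{\mu'_jE'_j/\mu_jE_j}$ entrywise, and define

$$F_j(a,y)=e^{\Gamma_j}E_j(a,y)\,g_j(y),\qquad F'_j(a,y)=e^{\Gamma_j}E'_j(a,y)/g_j(y). \tag{7}$$

**Lemma 1:** Every row of $F_j$ and of $F'_j$ has mass at most one. The numbers $G_j=\Gamma_j-\sum_{i\in\mathrm{ch}(j)}\Gamma_i$ are nonnegative, and

$$B(P_M,P_{M'})=\sum_jG_j. \tag{8}$$

The proof is in Appendix I. The first assertion lets us regard $F_j$ and $F'_j$ as channels. Replacing branch $j$ of the two networks by these channels subtracts exactly $\Gamma_j$ from the divergence and leaves every other link unchanged. Discrepancies deep in the tree are therefore counted once, rather than once for each ancestor.

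### B. Bounds

**Theorem 1:** Let $M$ be $\kappa$-regular, and let $M'$ be any network on the same tree with the same $q$ states. Then

$$c\,\sigma^6\,\Delta(M,M')^2\le B(P_M,P_{M'})\le C\,\Delta(M,M')^2, \tag{9}$$

where $\sigma$ is that of $M$.

The proof is in Appendices II and III. The network $M'$ need not be close to $M$, positive, invertible, or reconstructible. When $\sigma$ is bounded below, (9) says that changes on different links add up at the edge. Apart from relabeling, they cannot mask one another by more than a constant factor.

### C. Efficiency and Convergence Rate

**Theorem 2:**

(a) Every $\kappa$-regular network satisfies

$$c\,\sigma^6\le\eta\le\lambda\le C\sigma. \tag{10}$$

(b) For any family of $\kappa$-regular networks with fixed $q,k,\kappa$, the four conditions $\inf\eta>0$, $\inf\lambda>0$, $\inf\sigma>0$, and $\inf\tau>0$ are equivalent.

(c) There is a family with $q=k=2$ and $\kappa=1/4$ along which $\sigma\to0$ and $\lambda\le C\sigma^6$. Hence the exponent 6 in (9) and (10) cannot be lowered.

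The proof is in Appendix IV. Statistical efficiency and local EM speed thus have the same threshold. It is the reconstruction threshold, even when that differs from the Kesten–Stigum threshold.

### D. Number of Probes

**Theorem 3:** Let $n\ge1$ probes be sent through a $\kappa$-regular network $M$, and let $t>0$. With probability at least $1-e^{-t}$, every network $\hat M$ whose observed likelihood is at least that of $M$ satisfies

$$\Delta(M,\hat M)^2\le C\,\frac{d\log(2/\sigma)+t}{n\,\sigma^6}. \tag{11}$$

The proof is in Appendix V. The theorem applies in particular to any maximizer of the likelihood over all stochastic link matrices. Integrating over $t$ shows that this estimator is scalable on every family with $\inf\tau>0$. Its error $O(d/n)$ has the order of the Cramér–Rao bound with a monitor at every node.

### E. Packet Losses

For $j\in U$, let $\lambda_j$ be the probability, given $X_j=1$, that the probe reaches receivers in at least two branches below $j$. This is the decoupled convergence rate of [1, (13)]. Put $\lambda_j=1$ at the source and the receivers.

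**Theorem 4:**

(a) There is a constant $c_k>0$, depending only on $k$, such that for all $\alpha,\alpha'\in(0,1)^m$,

$$D(P_\alpha\|P_{\alpha'})\ge c_k\sum_jA_j\min(\lambda_j,\lambda_{f(j)})\,(\alpha_j-\alpha'_j)^2. \tag{12}$$

(b) Suppose that $\kappa\le\alpha_j\le1-\kappa$ for all $j$. Define $\eta$ as in (4), with $\alpha'\in[\kappa/2,1-\kappa/2]^m$ and no relabeling. Then

$$\eta\asymp\lambda\asymp\min_{j\in U}\lambda_j,\qquad \sum_{j\in U}(I_{\rm obs}^{-1})_{jj}\asymp\sum_{j\in U}\frac{\alpha_j(1-\alpha_j)}{A_{f(j)}\lambda_j}. \tag{13}$$

The proof is in Appendix VI. The last sum in (13) is the one in the lower bound [1, (11)]. Under the assumption of (b), that bound is therefore tight up to constants and needs no spectral condition.

Part (a) also covers small losses. On a tree of depth $L$ with $L(1-\alpha_j)\le1/2$ for all $j$, we have $A_j\ge1/2$ and $\lambda_j\ge1/4$. Hence $\operatorname{Tr}I_{\rm obs}^{-1}=O(d)$, which is the upper bound requested in [1, footnote 9].

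**Corollary:** On the uniform $k$-ary tree of depth $L$ with a fixed common value $\alpha\in(0,1)$,

$$\eta\asymp\lambda\asymp\begin{cases}1,&k\alpha>1,\\ L^{-2},&k\alpha=1,\\ (k\alpha)^{2L},&k\alpha<1,\end{cases} \tag{14}$$

with constants depending on $k$ and $\alpha$.

## V. Practical Implications

For regular networks, Theorem 2 reduces a question about a large information matrix to a separate test at each node: whether the receivers below it can tell its states apart.

Theorem 1 also bears on fault detection. For a baseline $M$ and a specified alternative $M'$, the two error probabilities of the likelihood-ratio test on $n$ probes sum to at most $\exp(-cn\sigma^6\Delta^2)$. Only the baseline must be regular, so the fault may destroy reconstruction.

For packet losses, (13) separates the two sources of missing information identified in [1]. The factor $1/A_{f(j)}$ accounts for probes that never reach link $j$, and it remains even with passive monitors everywhere. The factor $1/\lambda_j$ is the price of hiding the nodes. On a uniform tree with a fixed loss rate below $1-1/k$, passive internal monitors can increase the information by only a constant factor.

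Three limits should be noted. The EM speed is a local quantity, and we do not prove that EM finds the global maximizer. Reconstruction is necessary for worst-case efficiency, but we show only that it is sufficient for scalability in total squared error. Finally, the dependence of the constants on $q$, $k$, and $\kappa$ has not been optimized.

## VI. Conclusion

We have shown that the divergence seen at the edge of a tree splits exactly into nonnegative local terms. For regular networks with bounded branching, it follows that hiding all internal nodes costs only a constant factor precisely when their states remain uniformly distinguishable. Extensions to unknown topologies and to networks with cycles remain open here.

## Appendix I: Proof of Lemma 1

Let $j\ne0$. The pair $(\mu_j,\mu'_j)$ maximizes $\sum_y\sqrt{(\mu E_j)(y)(\mu'E'_j)(y)}$. The derivative in $\mu$ toward the point mass at $a$ is therefore nonpositive, which gives

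$$\sum_yE_j(a,y)g_j(y)\le\sum_y(\mu_jE_j)(y)g_j(y)=e^{-\Gamma_j}.$$

Thus $F_j$ is substochastic. The same argument applies to $F'_j$.

Put $H_j=\bigodot_{i\in\mathrm{ch}(j)}F_i$, with $H_j=I$ at a receiver, and define $H'_j$ likewise. Let

$$p_j=\mu_jM_jH_j,\qquad p'_j=\mu'_jM'_jH'_j,\qquad r_j=e^{\Gamma_j}\sqrt{(\mu_jE_j)(\mu'_jE'_j)}.$$

The vectors $p_j$ and $p'_j$ have mass at most one, and $r_j=\mu_jF_j=\mu'_jF'_j$ has mass one.

At an internal node, $R_j=\bigodot_{i\in\mathrm{ch}(j)}E_i$. So $M_jH_j$ is $E_j$ with its columns multiplied by $\prod_{i\in\mathrm{ch}(j)}e^{\Gamma_i}g_i$. Similarly, $M'_jH'_j$ is $E'_j$ with its columns multiplied by $\prod_{i\in\mathrm{ch}(j)}e^{\Gamma_i}/g_i$. At a receiver the same holds with empty products. Hence

$$\sqrt{p_jp'_j}=e^{-G_j}r_j,\qquad F_j(a)=(M_jH_j)(a)\,\frac{r_j}{p_j},\qquad F'_j(a)=(M'_jH'_j)(a)\,\frac{r_j}{p'_j}. \tag{15}$$

Summing the first identity and using Cauchy–Schwarz gives $G_j\ge0$. At the source,

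$$e^{-\Gamma_0}=\frac1q\sum_ae^{-B(E_1(a),E'_1(a))}\le e^{-\Gamma_1},$$

so $G_0\ge0$. The sum in (8) telescopes. Q.E.D.

## Appendix II: Three Views of One Node

The following is a quantitative form of the uniqueness theorems in [4], [20]; see also [21]. We prove it because we need the power of $s$, and constants that do not depend on the numbers of columns.

**Lemma 2:** Let

$$T=\sum_{a=1}^qK_0(a)\otimes K_1(a)\otimes K_2(a),\qquad T'=\sum_{a=1}^qK'_0(a)\otimes K'_1(a)\otimes K'_2(a)$$

be probability distributions on the same finite product set. Assume that all six matrices are nonnegative and that $K_1,K_2,K'_1,K'_2$ are stochastic. Assume also that each row of $K_0$ has mass at least $\kappa$, and that $s(K_i)\ge s>0$ for $i=0,1,2$.

If $|T-T'|\le\epsilon\le cs^3$ for a sufficiently small $c$, then there are a $q\times q$ matrix $J$ and a permutation matrix $\Pi$ such that

$$\|J-\Pi\|\le C\epsilon/s^3,\qquad \|K'_1\odot K'_2-J(K_1\odot K_2)\|\le C\epsilon/s. \tag{16}$$

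*Proof:* Note that $s\le1$. The functional $xK_i\mapsto x_a$ has norm at most $1/s$. By the Hahn–Banach theorem, there is a matrix $K_i^+$ with $K_iK_i^+=I$ and entries at most $1/s$ in absolute value.

Contract the first coordinate of $T-T'$ with the columns of $K_0^+$. With $N=(K'_0K_0^+)^T$, this gives

$$\|K_1\odot K_2-N(K'_1\odot K'_2)\|\le\epsilon/s.$$

Summing out the last coordinate and multiplying by $K_1^+$ yields $\|I-NK'_1K_1^+\|\le q\epsilon/s^2<1$. So $N$ is invertible. Put $J=N^{-1}$.

Fix a row $x=J(b)$, and let $t=|x|$. Then

$$|K'_1(b)\otimes K'_2(b)-x(K_1\odot K_2)|\le t\epsilon/s. \tag{17}$$

Put $y=K'_1(b)K_1^+$ and $z=K'_2(b)K_2^+$. Test (17) against column $a$ of $K_1^+$, column $a$ of $K_2^+$, their product, and the constant $1$. We obtain

$$|y_a-x_a|,\ |z_a-x_a|\le\frac{t\epsilon}{s^2},\qquad |y_az_a-x_a|\le\frac{t\epsilon}{s^3},\qquad \Big|\sum_ax_a-1\Big|\le\frac{t\epsilon}{s}.$$

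It follows that

$$|x_a^2-x_a|\le t\epsilon/s^3+3t^2\epsilon/s^2.$$

Choosing $a$ with $|x_a|\ge t/q$ gives $t^2/q^2\le(1+c)t+3ct^2$. Thus $t\le C$ when $c$ is small, and (17) gives the second bound in (16).

Each $x_a$ is now within $C\epsilon/s^3$ of $0$ or $1$, and their sum is within $C\epsilon/s$ of $1$. Hence both $J$ and $K'_1K_1^+$ are within $C\epsilon/s^3$ of a zero-one matrix $\Pi$ with exactly one $1$ in each row.

Finally, test the second marginal of $T-T'$ against column $a$ of $K_1^+$. This gives

$$\kappa\le|K_0(a)|\le\sum_b|K'_0(b)|\,(K'_1K_1^+)(b,a)+\epsilon/s.$$

If column $a$ of $\Pi$ were zero, the right side would be at most $C\epsilon/s^3<\kappa$. So $\Pi$ is a permutation matrix. Q.E.D.

## Appendix III: Proof of Theorem 1

*Upper bound.* Relabel $M'$ so that it attains (2). Data processing, followed by summation from the receivers upward, gives

$$B(P_M,P_{M'})\le B(P_M^{\rm com},P_{M'}^{\rm com})\le\sum_j\max_aB(M_j(a),M'_j(a)).$$

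Let $p,p'$ be distributions, with all entries of $p$ at least $\kappa$, and let $\rho=\sum\sqrt{pp'}$. Then $\rho\ge\sqrt\kappa$ and $1-\rho\le\|p-p'\|_2^2/(2\kappa)$. Since $-\log\rho\le(1-\rho)/\rho$, the upper bound follows.

*Lower bound.* By continuity, we may assume that $M'$ has positive entries. We use the notation of Appendix I and write $B=B(P_M,P_{M'})$.

*Step 1: Elementary estimates.* Let $p,p'$ be nonnegative vectors of mass at most one, let $G=B(p,p')<\infty$, and let $r=e^G\sqrt{pp'}$. Then $\sum(\sqrt p-\sqrt{p'})^2\le2G$. Cauchy–Schwarz and the bound $1-e^{-G}\le\sqrt G$ give

$$|p-p'|,\ |p-r|,\ |p'-r|\le3\sqrt G,\qquad |p|\ge e^{-2G}\ge1-2G. \tag{18}$$

Every entry of $\mu_jM_j$ is at least $\kappa$. Therefore, entrywise,

$$(M_jH_j)(a)\le p_j/\kappa,\qquad E_j(a)\le\mu_jE_j/\kappa,\qquad F_j(a)\le r_j/\kappa. \tag{19}$$

Combining (15), (18), and (19) with the identity $F_j(a)=E_j(a)\,r_j/(\mu_jE_j)$, we get

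$$\|F_j-M_jH_j\|\le\frac{3\sqrt{G_j}}{\kappa},\qquad \|F_j-E_j\|\le\frac{3\sqrt{\Gamma_j}}{\kappa},\qquad |H_j(a)|\ge1-\frac{2G_j}{\kappa}. \tag{20}$$

*Step 2: Few of the channels $F_j$ are degenerate.* Let $\delta_0=(\kappa^3\sigma/24)^2$. Call a node $j\ne0$ *light* if $\Gamma_j\le\delta_0$, and *heavy* otherwise. Since $s(E_j)\ge\kappa\sigma$, (20) gives $s(F_j)\ge\kappa\sigma/2$ at a light node.

Call $j\ne0$ *good* if $G_j\le\delta_0$ and $j$ either is a receiver or has a light child. We claim that every good node satisfies

$$s(H_j)\ge\kappa\sigma/4,\qquad s(F_j)\ge\kappa^2\sigma/8. \tag{21}$$

The first bound is trivial at a receiver. Otherwise, let $i$ be a light child. Summing out the other children in $H_j$ leaves $F_i$ with its rows rescaled. By (20), the scale factors are at least $1-2\delta_0/\kappa\ge1/2$. This proves the first bound. The second follows because $s(F_j)\ge\kappa\,s(H_j)-3\sqrt{\delta_0}/\kappa$.

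By (8), at most $B/\delta_0$ nodes have $G_j>\delta_0$. Any other node that is not good has at least two heavy children.

The number $\Gamma_j$ is the sum of the $G_i$ over the subtree of $j$. So the heavy nodes, if there are any, form a tree rooted at node 1. The leaves of this tree have disjoint subtrees, so there are at most $B/\delta_0$ of them. A tree has fewer branching nodes than leaves. Hence at most $2B/\delta_0$ nodes are not good.

*Step 3: Aligning the states of a node.* Complete $F_j$ to a stochastic matrix $\bar F_j$ by sending its missing mass to a new output $\dagger$. Complete $F'_j$ to $\bar F'_j$ with a *different* new output $\ddagger$. Regard both matrices as having both new columns. Define $\bar H_j$ and $\bar H'_j$ from the completed matrices.

Let $j\in U$ and $u=f(j)$. If $u\ne0$, put $w=\mu_uM_u$, and let $S$ be the $\odot$-product of the $\bar F_i$ over the siblings $i$ of $j$. If $u=0$, let $w$ be uniform and $S=I$. Define the probability distribution

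$$T=\sum_{a,b}w(a)M_j(a,b)\,S(a)\otimes\bar H_j(b),$$

and define $T'$ in the same way from the primed objects.

On outcomes containing a new symbol, $TT'=0$. Let $\Phi$ consist of the children and siblings of $j$. On the remaining outcomes,

$$T=(\mu_uE_u)\prod_{i\in\Phi}e^{\Gamma_i}g_i,\qquad T'=(\mu'_uE'_u)\prod_{i\in\Phi}e^{\Gamma_i}/g_i,$$

where the first factors are read as $P_M$ and $P_{M'}$ if $u=0$. Therefore

$$B(T,T')=\Gamma_u-\sum_{i\in\Phi}\Gamma_i=G_u+G_j. \tag{22}$$

Call $j$ *resolved* if $j$ and all nodes of $\Phi$ are good, and $G_u+G_j\le c_1\sigma^6$. Here $c_1$ is a sufficiently small constant.

At a resolved node we apply Lemma 2. Take $K_0=M_j^T\operatorname{diag}(w)S$. Take $K_1=\bar F_i$ for one child $i$ of $j$, and let $K_2$ be the $\odot$-product over the other children. The rows of $K_0$ have masses $(wM_j)(b)\ge\kappa$. Since $s(M_j)=1/\|M_j^{-1}\|$, we have $s(M_j^T)\ge\kappa/q$. The entries of $w$ are at least $\kappa$. By (21), all three matrices thus satisfy $s(\cdot)\ge c\sigma$.

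By (18) and (22), we may take $\epsilon=3\sqrt{G_u+G_j}$. Lemma 2 provides $J_j$ and a permutation matrix $\Pi_j$ such that $\|J_j\|\le C$ and

$$\|J_j-\Pi_j\|\le\frac{C\epsilon}{\sigma^3},\qquad \|\bar H'_j-J_j\bar H_j\|\le\frac{C\epsilon}{\sigma},\qquad \|\bar F'_i-J_j\bar F_i\|\le\frac{C\epsilon}{\sigma}\quad(i\in\mathrm{ch}(j)). \tag{23}$$

The third bound follows from the second by taking marginals.

Declare the source and the receivers resolved, with $J=\Pi=I$. At a receiver, $H_j=H'_j=I$. At the source, $\bar F_1/q$ and $\bar F'_1/q$ are joint distributions of $(a,y)$ at Bhattacharyya distance $G_0$. So $\|\bar F'_1-\bar F_1\|\le3q\sqrt{G_0}$.

At unresolved nodes, put $\Pi_j=I$. By Step 2 and (8), there are at most $CB/\sigma^6$ such nodes.

*Step 4: Comparing the matrices of a link.* Suppose that $j$ and $u=f(j)$ are both resolved. Put $\epsilon_j^2=G_j+G_u+G_{f(u)}$, omitting the last term if $u=0$. Step 3 and (20) give

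$$\|\bar F'_j-J_u\bar F_j\|,\quad \|H'_j-J_jH_j\|,\quad \|F_j-M_jH_j\|\ \le\ C\epsilon_j/\sigma. \tag{24}$$

We also need

$$\|F'_j-M'_jH'_j\|\le C\epsilon_j/\sigma. \tag{25}$$

This requires a separate argument, because the entries of $M'_j$ may be small. Fix $b$, and put $\phi=F'_j(b)$ and $\psi=(M'_jH'_j)(b)$. By (15), $\psi=\phi\,p'_j/r_j$.

By (19) and (24), $\phi\le Cr_j+\zeta$ entrywise for some $\zeta\ge0$ with $|\zeta|\le C\epsilon_j/\sigma$. Thus

$$\sum_y(\phi-\psi)_+=\sum_y\phi\,(1-p'_j/r_j)_+\le C|r_j-p'_j|+|\zeta|\le C\epsilon_j/\sigma.$$

The number $1-|\phi|$ is the $\ddagger$ entry of $\bar F'_j(b)$, and the $\ddagger$ column of $J_u\bar F_j$ is zero. So (24) gives $1-|\phi|\le C\epsilon_j/\sigma$. Now (25) follows from $|\psi|\le1$ and the identity

$$|\phi-\psi|=2\sum_y(\phi-\psi)_++|\psi|-|\phi|.$$

Next, write

$$
\begin{aligned}
(M'_jJ_j-J_uM_j)H_j={}&M'_j(J_jH_j-H'_j)+(M'_jH'_j-F'_j)\\
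&+(F'_j-J_uF_j)+J_u(F_j-M_jH_j).
\end{aligned}
$$

Each term on the right has norm at most $C\epsilon_j/\sigma$. Since $s(H_j)\ge c\sigma$, we get $\|M'_jJ_j-J_uM_j\|\le C\epsilon_j/\sigma^2$. The first bound in (23) then yields

$$\|M_j-\Pi_u^TM'_j\Pi_j\|\le C\epsilon_j/\sigma^3. \tag{26}$$

*Step 5: Summation.* Use the permutations $\Pi_j$ in (2). Each $G_i$ occurs in at most $1+k+k^2$ of the numbers $\epsilon_j^2$. By (8) and (26), the links with two resolved ends contribute at most $CB/\sigma^6$. There are at most $CB/\sigma^6$ other links, and each contributes at most $2q$. Hence $\Delta(M,M')^2\le CB/\sigma^6$. Q.E.D.

## Appendix IV: Proof of Theorem 2

*Part (a).* Let $M'$ have entries at least $\kappa/2$. The chain rule and the bound $D\le\chi^2$ show that the denominator of (4) is at most $(2/\kappa)\Delta^2$. Since $D\ge2B$, Theorem 1 gives $\eta\ge c\sigma^6$.

A nontrivial relabeling changes $M$. Indeed, at a lowest relabeled node it permutes the rows of an invertible child matrix and leaves the columns in place. So, for $M'$ near $M$, the minimum in (4) is attained at $M''=M'$. Letting $M'\to M$ along an eigenvector of the speed matrix gives $\eta\le\lambda$.

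For the last inequality we may assume $\sigma\le1/2$, since $\lambda\le1$. Choose $j$ and $x$ with $|x|=1$ and $|xR_j|=\sigma$. Then $|\sum_ax_a|\le\sigma$. Subtracting this sum from one coordinate gives a vector $x'$ with sum zero and

$$1-\sigma\le|x'|\le1+\sigma,\qquad |x'R_j|\le2\sigma. \tag{27}$$

Perturb every row of $M_j$ in the direction $x'$. By Cauchy–Schwarz, the complete information in this direction is at least $|x'|^2\ge1/4$. Revealing $X_{f(j)}$ can only increase the observed information, which is therefore at most

$$\max_a\sum_y\frac{(x'R_j)(y)^2}{E_j(a,y)}\le\frac{|x'|}{\kappa}\,|x'R_j|\le\frac{3\sigma}{\kappa}.$$

Here we used $R_j(b,y)\le E_j(a,y)/\kappa$. Thus $\lambda\le12\sigma/\kappa$.

*Part (b).* By (a) and the inequality $\sigma\le\tau$, it suffices to show that $\inf\tau>0$ implies $\inf\sigma>0$.

Associate with $R_i$ a random column vector $Z_i$ as follows. Draw $y$ with probability $\omega(y)=q^{-1}\sum_aR_i(a,y)$, and put $Z_i=R_i(\cdot,y)/\omega(y)$. Then $Z_i\in[0,q]^q$, $\mathbf EZ_i=\mathbf 1$, and $|xR_i|=\mathbf E|xZ_i|$.

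Suppose that $\inf\tau>0$ but $s(R_j)\to0$ along a sequence of networks and nodes $j$. Truncate the subtree of $j$ at depth $q$ below $j$. Pass to a subsequence along which the truncated trees coincide, their link matrices converge, and the vectors $Z_i$ at their leaves converge in law.

In the limit, take these leaf vectors to be independent. At each other node, define $Z_i$ as the coordinatewise product of the $M_lZ_l$ over $l\in\mathrm{ch}(i)$. Then $\mathbf EZ_i=\mathbf 1$ and $\mathbf E|xZ_i|=\lim|xR_i|$ at every node.

Let $V_i$ be the linear span of the support of $Z_i$. It contains $\mathbf 1$, it separates coordinates because $\inf\tau>0$, and it equals $\mathbb R^q$ at a receiver. At a node with children, $V_i$ is spanned by the coordinatewise products of vectors from the spaces $M_lV_l$. In particular, it contains each $M_lV_l$, and the limiting $M_l$ are invertible.

Suppose that no child of $i$ has a space of smaller dimension. Then $M_lV_l=V_i$ for every child $l$. There are at least two children, so $V_i$ is closed under products. An algebra that contains $\mathbf 1$ and separates coordinates is all of $\mathbb R^q$.

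At the top node, $\dim V_j\le q-1$, because $s(R_j)\to0$. We can therefore descend $q$ times, lowering the dimension each time and never meeting a receiver. This is a contradiction.

*Part (c).* Let the states be $\pm1$, and let each link flip the state with probability $3/8$. Then $\theta=1/4$, and the network is $1/4$-regular. Below the source, place a path of $h+1$ internal nodes, where $h\ge1$. Give each of them, as a child, the root of a complete binary tree of height $h$. Give the last one two such children.

We first bound $\sigma$ from below. Let $t=2^{-(h+1)/2}$. Let $1-x_l+\mathrm iy_l$ be the characteristic function at $t$ of the sum of the receiver states in a complete subtree of height $l$, given root state $+1$. Then $x_0\le t^2/2$, $y_0=\sin t$, and

$$y_{l+1}=\tfrac12(1-x_l)y_l,\qquad 0\le x_{l+1}\le2x_l+y_l^2/16.$$

These imply $|y_l|\le t2^{-l}$ and then $x_l\le t^22^l$. So $\sum_{l<h}x_l\le1/2$, and

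$$y_l\ge2^{-l-1}\sin t\ge c\,8^{-h/2}\qquad(l\le h).$$

Reversing the root state reverses the sign of $y_l$, so the two conditional laws are at total variation distance at least $y_l$. A node of the path loses at most a further factor $\theta$. Thus $\tau\ge c\,8^{-h/2}$. For $q=2$, the construction in (27) gives $(1-\sigma)\tau\le2\sigma$. Hence $\sigma\ge\tau/3\ge c\,8^{-h/2}$.

Now let $j$ be the last node of the path, and let $\xi_1,\xi_2,\xi_3$ be the states of its parent and its two children. Their joint law has a uniform first marginal, so it lies in an affine space of dimension six. The three links at $j$ have six parameters. There is therefore a nonzero direction in these parameters along which the derivative of the joint law is $a\,\xi_1\xi_2\xi_3/8$, for some constant $a$, possibly zero. The direction, the constant $a$, and the complete information in this direction do not depend on $h$.

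Removing $j$ splits the observations into three groups, which are conditionally independent given $(\xi_1,\xi_2,\xi_3)$. Group $i$ has conditional law $\pi_i(1+\xi_im_i)$, where $\pi_i$ is its marginal law and $m_i$ is the posterior mean of $\xi_i$ given that group. So the derivative of the observed law is $a\prod_i\pi_im_i$. The observed law itself is at least $c\prod_i\pi_i$. The observed information is thus at most $C\prod_i\mathbf Em_i^2$.

For binary symmetric links, the mutual information between a node and a set of nodes is at most $\sum_v\theta^{2\ell(v)}$, where $\ell(v)$ is the distance to the member $v$ of the set [6]. For each of our three groups, this sum is at most $C8^{-h}$. Pinsker's inequality gives $\mathbf Em_i^2\le C8^{-h}$. Hence $\lambda\le C8^{-3h}\le C\sigma^6$, and part (a) shows that $\sigma\to0$.

Finally, $B$ is locally one eighth of the quadratic form of $I_{\rm obs}$. So the same direction shows that the exponent in (9) cannot be lowered. Q.E.D.

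## Appendix V: Proof of Theorem 3

Write $\mathcal L(M')$ for the observed likelihood of the $n$ probes. Let $\gamma=c\sigma^6\le1$ be the coefficient on the left of (9).

We first round an arbitrary network $M'$ to a grid. Put $W=(1-\frac1{2n})M'+\frac1{2nq}$ entrywise. Round each entry of $\log W$ randomly and without bias to a neighboring point of

$$\Lambda=n^{-1/2}\mathbb Z\cap[-\log(2nq)-1,\,0].$$

Call the resulting array $z$, and let $M^z$ be $e^z$ with its rows normalized. Corresponding entries of $M'$, $e^z$, and $M^z$ differ by at most $C/\sqrt n$. Let $\mathcal Z$ be the finite set of arrays that can arise in this way from some $M'$.

By Hoeffding's lemma, each row sum of $e^z$ has expectation at most $e^{1/(2n)}$. Jensen's inequality then gives

$$\mathbf E\log M^z_j(a,b)\ge\log M'_j(a,b)-2/n.$$

A complete likelihood is $q^{-n}$ times a product of $nm$ entries. Apply Jensen's inequality to each such product, and sum over the missing data. This gives $\mathbf E\mathcal L(M^z)\ge e^{-2m}\mathcal L(M')$, where the expectation is over the rounding only.

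Put $\Delta_z=\Delta(M,M^z)$. We have shown that whenever $\mathcal L(M')\ge\mathcal L(M)$, some $z\in\mathcal Z$ satisfies

$$\mathcal L(M^z)\ge e^{-2m}\mathcal L(M),\qquad \Delta(M,M')^2\le2\Delta_z^2+Cm/n. \tag{28}$$

Fix $z$, and apply Markov's inequality to $\sqrt{\mathcal L(M^z)/\mathcal L(M)}$. By Theorem 1, the first event in (28) has probability at most $e^{m-n\gamma\Delta_z^2}$. The probability that it occurs for some $z$ with $\Delta_z\ge r$ is therefore at most

$$e^{m-n\gamma r^2/2}\sum_{z\in\mathcal Z}e^{-n\gamma\Delta_z^2/2}. \tag{29}$$

For each $z$, one of the $(q!)^d$ relabelings $N$ of $M$ satisfies

$$\Delta_z^2\ge\tfrac12\sum_j\|e^{z_j}-N_j\|_F^2-Cm/n,$$

where the exponential is entrywise. So the sum in (29) is at most

$$e^{Cm}(q!)^d\Big(\max_{\kappa\le p\le1}\sum_{x\in\Lambda}e^{-n\gamma(e^x-p)^2/4}\Big)^{q^2m}.$$

If $e^x\ge\kappa/2$, then $|e^x-p|\ge(\kappa/2)|x-\log p|$. These terms sum to at most $C/\sqrt\gamma$. The remaining terms sum to at most $Cne^{-n\gamma\kappa^2/16}\le C/\gamma$.

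Thus (29) is at most $\exp(Cd\log(2/\sigma)-n\gamma r^2/2)$. Choose $r$ to make this equal to $e^{-t}$, and use (28). Q.E.D.

## Appendix VI: Proofs of Theorem 4 and the Corollary

*Part (a).* We use a Kullback–Leibler version of Lemma 1, and redefine its symbols accordingly. For $j\neq0$, let $p_j$ be the law of $Y_j$ under $\alpha$, which is positive everywhere. Let $R'_j$ give the law of $Y_j$ conditional on $X_j$ under $\alpha'$. Put

$$\Gamma_j=\min_\nu D(p_j\|\nu R'_j),\qquad g_j=p_j/(\nu_jR'_j),$$

where $\nu$ ranges over distributions on $\{0,1\}$ and $\nu_j$ is a minimizer. At a receiver, $\Gamma_j=0$ and $g_j=1$. At the source, let $\nu_0$ be the point mass at $1$, and put $\Gamma_0=D(P_\alpha\|P_{\alpha'})$. As before, let $G_j=\Gamma_j-\sum_{i\in\mathrm{ch}(j)}\Gamma_i$.

Differentiating toward the point mass at $a$ gives $\sum_yR'_j(a,y)g_j(y)\le1$. Complete $R'_j(a,y)g_j(y)$ to a channel by adding an output $\ddagger$.

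Let $u$ be the source or an internal node. Let $\Phi$ be a set of descendants of $u$ whose subtrees partition the receivers below $u$. Consider the following auxiliary model. Draw $X_u$ from $\nu_u$, run the losses $\alpha'$ down to $\Phi$, and apply the completed channel at each $i\in\Phi$. On outcomes without $\ddagger$, its law is the $\alpha'$-law of these receivers, started from $\nu_u$, multiplied by $\prod_{i\in\Phi}g_i$. The divergence of their true law from this auxiliary law is therefore exactly

$$\Gamma_u-\sum_{i\in\Phi}\Gamma_i. \tag{30}$$

Taking $\Phi=\mathrm{ch}(u)$ shows that $G_u\ge0$. Also, $\sum_jG_j=\Gamma_0$.

Fix a link $j$, let $u=f(j)$, and put $w_j=A_j\min(\lambda_j,\lambda_u)$. Let $\Phi$ consist of the siblings of $j$ together with its children, or with $j$ itself if it is a receiver. Then (30) equals $G_u+G_j$.

Say that a branch *delivers* if some node of $\Phi$ in it has an output other than $\ddagger$ that contains a reception. Let $i\in\{u,j\}$ be internal, and let $\Omega,\Omega'$ be the delivery events of two branches below $i$. In both models, these events are impossible given $X_i=0$ and independent given $X_i=1$. Hence, as in [2],

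$$\Pr(X_i=1)=\frac{\Pr(\Omega)\Pr(\Omega')}{\Pr(\Omega\cap\Omega')} \tag{31}$$

whenever the denominator is positive. By a union bound over pairs, the branches can be chosen so that the true probability of $\Omega\cap\Omega'$ is at least $A_i\lambda_i/k^2\ge w_j/k^2$.

If $i$ is a receiver, the event $X_i=1$ is observed directly in both models, and its true probability is at least $w_j$. If $i$ is the source, this event is certain.

Thus $\alpha_j=\Pr(X_j=1)/\Pr(X_u=1)$ is a product of at most six probabilities of observable events, each raised to the power $\pm1$ and each at least $w_j/k^2$. The same expression in the auxiliary model equals $\alpha'_j$ whenever its factors are positive.

The two probabilities $p,p'$ of any observable event satisfy $(\sqrt p-\sqrt{p'})^2\le G_u+G_j$. Suppose that $G_u+G_j\le w_j/(4k^2)$. Then each of the six ratios $\sqrt{p'/p}$ differs from $1$ by at most $k\sqrt{(G_u+G_j)/w_j}\le1/2$. Consequently

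$$w_j(\alpha_j-\alpha'_j)^2\le C_k(G_u+G_j),$$

where $C_k$ depends only on $k$. If $G_u+G_j>w_j/(4k^2)$, this inequality is trivial. Summing over the links proves (12).

*Part (b).* The complete divergence is at most $C\sum_jA_j(\alpha_j-\alpha'_j)^2$. So (12) gives $\eta\ge c\min_{j\in U}\lambda_j$. Letting $\alpha'\to\alpha$ gives $\eta\le\lambda$, and also $I_{\rm obs}\succeq2c_k\operatorname{diag}(w_j)$. Since $A_j\ge\kappa A_{f(j)}$,

$$\sum_{j\in U}(I_{\rm obs}^{-1})_{jj}\le C\sum_{j\in U}\frac1{w_j}\le C\sum_{j\in U}\frac1{A_j\lambda_j}.$$

For the reverse bounds, fix $j\in U$. Take the direction $h$ with $h_j=\alpha_j$, $h_i=-\alpha_i$ for $i\in\mathrm{ch}(j)$, and all other coordinates zero. Let $v_i\le1-\kappa$ be the probability that some receiver in branch $i$ gets the probe, given $X_j=1$.

Given $X_{f(j)}=1$, the perturbed parameters affect $Y_j$ only through the set $S$ of branches with a reception. A nonempty $S$ has probability

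$$\alpha_j\prod_{i\in S}v_i\prod_{i\notin S}(1-v_i),$$

and its score in the direction $h$ is

$$1-|S|+\sum_{i\notin S}\frac{v_i}{1-v_i}.$$

These scores are bounded by $C$. The sets with $|S|\ge2$ have total probability at most $\lambda_j$. For $S=\{i\}$, probability times score is at most $\sum_{l\ne i}v_iv_l/\kappa\le C\lambda_j$. So the nonempty sets contribute at most $C\lambda_j$ to the information.

The same bounds show that the probability of the empty set has derivative at most $C\lambda_j$ in absolute value. That probability is at least $\kappa$. Revealing $X_{f(j)}$ therefore gives $h^TI_{\rm obs}h\le CA_j\lambda_j$.

Since $h^TI_{\rm com}h\ge cA_j$, we obtain $\lambda\le C\lambda_j$. By Cauchy–Schwarz,

$$(I_{\rm obs}^{-1})_{jj}\ge\frac{h_j^2}{h^TI_{\rm obs}h}\ge\frac{c}{A_j\lambda_j}.$$

As $\alpha_j(1-\alpha_j)/A_{f(j)}\asymp1/A_j$, this proves (13).

*The corollary.* On a uniform tree, $v_i^2\le\lambda_j\le k^2v_i^2$ for each child $i$ of $j$. The smallest $v_i$ is $\alpha$ times the probability that a branching process with binomial$(k,\alpha)$ offspring survives for $L-O(1)$ generations. This probability has order $1$, $1/L$, or $(k\alpha)^L$ according as $k\alpha$ is greater than, equal to, or less than $1$ [22]. Now (14) follows from (13). Q.E.D.
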